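\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fb}{\overline F}
\newcommand{\Vb}{\overline V}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Liquidity Provision with Heterogeneous Inventory Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does a dealer who is better at bearing inventory quote a tighter spread? We study this in the model of Herdegen, Muhle-Karbe and Stebegg, where dealers without initial positions post price schedules to a privately informed client with log-concave type, and we give each dealer her own quadratic inventory cost. If adverse selection and the smallest cost are jointly large enough, there is exactly one pure Nash equilibrium in convex schedules of finite depth, however different the costs are. In it, all dealers quote the same bid and ask, and they share small orders equally in the limit. If all costs are positive, their shares of large orders converge to the efficient ones. The schedules can have kinks away from zero, and are characterized by a complementarity system.
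\end{abstract}

\section{Introduction}

Liquidity providers differ in their capacity to warehouse risk. A large bank and a small trading firm may quote the same asset to the same clients, although a given position is far more costly for one than for the other. In the classical inventory models of \citet{HS83} and \citet{B93}, trades have a fixed size and go to the dealer who can absorb them most cheaply. One might therefore expect low-cost dealers to set the best quotes, and the others to line up behind them.

When orders can be split and clients are informed, dealers compete in entire price schedules. \citet{BMR00,BMR13} and \citet{BB13} analyze this game for risk-neutral dealers. \citet*{HMS}, henceforth HMS, add quadratic inventory costs and treat general log-concave types on the real line. In these papers the dealers are identical, and the equilibrium is obtained from one scalar ODE.

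This paper asks what happens in the HMS model when the inventory costs differ. We keep their assumptions on the client, and the dealers start without positions. We also impose a slightly stronger form of their condition that adverse selection and inventory costs are jointly large enough. It involves only the \emph{smallest} cost $\gamma_1$, measured relative to the client's. For Gaussian primitives with centered client inventories, it reads $2\beta+\gamma_1\ge1$, where $\beta$ is the regression coefficient of the asset payoff on the client's type.

Under these assumptions, there is exactly one pure Nash equilibrium in convex schedules that offer finitely many shares at each price. This holds for any number of dealers and any dispersion of their costs. The answer to our question is then that \emph{all dealers quote the same spread}. They also offer the same depth at the best quotes, so each of $K$ dealers receives a fraction of about $1/K$ of every small order, however high her cost. Differences show only deeper in the book. If all costs are positive, the shares of large orders become inversely proportional to the costs.

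Heterogeneity also produces effects that are absent for identical dealers. Take Gaussian types with centered inventories and $\beta\ge1/2$. If exactly one dealer is risk neutral, all others cap their quotes at a finite size, and large clients trade exactly the monopoly quantity. If her cost is small but positive, the others leave a range of prices unquoted and return further out.

We are not aware of an earlier existence and uniqueness theorem for this game with different dealers. The game is a pay-as-bid auction with random demand, and the equilibrium characterizations of \citet{H09} and \citet{PW23} for such auctions concern symmetric bidders. \citet{AHP13} derive general optimality conditions and mixed equilibria. \citet{VCF25} allow asymmetric costs, but demand is deterministic and the slopes of the supply functions are capped. \citet{MV21} treat two groups of bidders under uniform pricing. In the dynamic model of \citet{BN26}, dealers have different inventory penalties, but order flow is divided by an exogenous linear rule. With discrete client types, pure equilibria in convex schedules are exceptional \citep{AMS19}.

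The main mathematical difficulty is that the set of dealers who quote at a given price is unknown, so the first-order conditions do not form a system of ODEs. We replace them by a complementarity system, with the client's type as the independent variable. All unknowns are then Lipschitz, and existence follows from a fixed-point argument. For uniqueness, we pair the optimality conditions of two solutions, in the spirit of \citet{R65}, and add a Hellinger-type distance between their margins. The resulting bounded function either vanishes or explodes. It takes the place of the scalar Gr\"onwall estimate of HMS. Other ingredients are familiar: pricing share by share \citep{W93,G94,BB13}, and monotone best responses through single crossing \citep{A01}. The proof of the common spread adapts the argument for the common highest bid in asymmetric first-price auctions \citep{L99,MR00}.

Section~\ref{s:client} sets up the client's problem. Section~\ref{s:dealer} states the results on the dealers' game: existence and uniqueness in Section~\ref{ss:main}, small orders in Section~\ref{ss:small}, and large orders in Section~\ref{ss:large}. The appendices contain the proofs.

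\section{The Client's Problem}\label{s:client}

A risky asset pays $V=S+\varepsilon$. The client observes the signal $S$ and her initial position $M$. The variables $S$, $M$, $\varepsilon$ are independent, and $\varepsilon$ has mean zero. If the client's inventory cost is $\gamma_c>0$, her trades depend only on her \emph{type} $Y=S-\gamma_cM$. We write $f$, $F$ and $\Fb=1-F$ for the density, distribution function and survival function of $Y$, and set
\[
g(y):=E[V\mid Y=y],\qquad m:=\Fb/f,\qquad \Vb:=E[V].
\]
The following standing assumption combines Assumptions 2.1 and 3.7 of HMS.

\begin{assumption}\label{a:type}
$S$ and $M$ have positive log-concave densities on $\RR$, and $\limsup_{|y|\to\infty}g'(y)<1$.
\end{assumption}

We only use these consequences (HMS, Propositions 3.1, D.1 and D.2). The density $f$ is positive, log-concave, $C^1$, and decays exponentially. The function $m$ is nonincreasing. The function $g$ is $C^1$ with $g'>0$ and $\sup g'<1$.

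Multiplying all quantities and payments by $\gamma_c$ leaves marginal prices unchanged and divides all inventory costs by $\gamma_c$. \emph{We therefore set $\gamma_c=1$}, so that the dealers' costs are measured relative to the client's.

\begin{definition}
A \emph{price schedule} is a lower semicontinuous convex function $P:\RR\to(-\infty,\infty]$ with $P(0)=0$ and $P(n)/|n|\to\infty$ as $|n|\to\infty$.
\end{definition}

Here $P(n)$ is the cost of buying $n$ shares. The growth condition is what we call finite depth: only finitely many shares are offered up to any given marginal price. Unlike HMS, we allow kinks and size limits, since both occur in equilibrium.

Facing price schedules $P_1,\dots,P_K$, a client of type $y$ chooses $n_1,\dots,n_K$ to maximize
\begin{equation}\label{e:client}
yN-\tfrac12N^2-\sum_{k=1}^KP_k(n_k),\qquad N:=\sum_{k=1}^Kn_k.
\end{equation}

\begin{lemma}\label{l:client}
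Let $K\ge1$. Problem \eqref{e:client} has a solution, and its solutions are characterized by
\begin{equation}\label{e:foc}
y-N\in\partial P_k(n_k),\qquad k=1,\dots,K.
\end{equation}
The total trade $N(y)$ and the \emph{marginal price} $p(y):=y-N(y)$ are unique, and $p(y)\to\pm\infty$ as $y\to\pm\infty$. The trades $n_k(y)$ can be chosen nondecreasing in $y$. For any such choice, $p$, $n_k$ and $\id-n_k$ are nondecreasing and $1$-Lipschitz.
\end{lemma}

If several dealers offer a block at the same price, the client is indifferent between them. We fix any tie-breaking rule that makes all $n_k$ nondecreasing, for example pro rata. The results do not depend on the rule.

\section{The Dealers' Problem}\label{s:dealer}

There are $K\ge2$ dealers with inventory costs $0\le\gamma_1\le\dots\le\gamma_K$. Dealer $k$ maximizes
\[
\Pi_k:=\int_\RR\Big(P_k(n_k(y))-g(y)n_k(y)-\frac{\gamma_k}{2}n_k(y)^2\Big)f(y)\dd y.
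\]
The integral is finite, because $\min P_k\le P_k(n_k(y))\le p(y)n_k(y)$. A \emph{Nash equilibrium} is a profile of price schedules such that no dealer gains by switching to another price schedule. We consider pure strategies only.

Replacing $(Y,V)$ by $(-Y,-V)$ and $P_k(n)$ by $P_k(-n)$ exchanges purchases and sales. Every statement about the ask side therefore has a \emph{mirror image} on the bid side.

\subsection{Existence and Uniqueness}\label{ss:main}

The tail expectation $e(y):=E[V\mid Y>y]$ is a contraction, see \eqref{e:e} below. Its fixed point $a_0>\Vb$ is the competitive ask of \citet{G94}. Let $b_0<\Vb$ be its mirror image, the competitive bid.

\begin{assumption}\label{a:G}
The function $G:=m+g+\gamma_1\id$ is strictly increasing and unbounded on $[a_0,\infty)$. The function $-F/f+g+\gamma_1\id$ is strictly increasing and unbounded on $(-\infty,b_0]$.
\end{assumption}

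For identical dealers, the verification theorem of HMS uses that these functions are nondecreasing outside the \emph{equilibrium} spread. Our version is somewhat stronger, but it is stated in terms of primitives and places no restriction on $K$ or $\gamma_2,\dots,\gamma_K$. We do not claim that it is necessary.

\begin{example}\label{x:gauss}
(a) Since $m'=-1-mf'/f$ is bounded below on $[a_0,\infty)$, Assumption~\ref{a:G} always holds for large $\gamma_1$. If $f$ has a mode in $[b_0,a_0]$, then $\gamma_1\ge1$ suffices.

(b) Let $S$ and $M$ be Gaussian with $E[M]=0$, and set $\sigma^2=\mathrm{Var}[Y]$ and $\beta=\mathrm{Var}[S]/\sigma^2$. Then $g'=\beta$, $e=\Vb+\beta\sigma^2/m$ and $m'(y)=(y-\Vb)m(y)/\sigma^2-1$. Hence $m'(a_0)=\beta-1$. The Gaussian Mills ratio $m$ is strictly convex, so Assumption~\ref{a:G} holds if and only if $2\beta+\gamma_1\ge1$.
\end{example}

Dealer $k$'s \emph{margin} on a further share sold to type $y$ at the price $p(y)$ is
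\[
u_k(y):=p(y)-g(y)-\gamma_kn_k(y).
\]
She quotes at this price only if $u_k$ reaches a \emph{reservation margin} $v_k$, which reflects what the same share would earn elsewhere in the book. This leads to the following system for locally Lipschitz functions $n_k,v_k$ on $[a_0,\infty)$, where $N=\sum_kn_k$ and $p=\id-N$:
\begin{gather}
n_k(a_0)=0,\qquad n_k'\ge0,\qquad N'\le1,\label{S1}\\
v_k'=\Big(\frac{v_k}{m}+\gamma_k\Big)(1-n_k')-\gamma_k-g',\label{S2}\\
e-g\le v_k\le m,\label{S3}\\
v_k\ge u_k,\qquad (v_k-u_k)\,n_k'=0.\label{S4}
\end{gather}
Here and below, relations between derivatives hold almost everywhere. The bounds in \eqref{S3} are the competitive margin and the monopoly margin.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:type} and \ref{a:G} hold.
\begin{enumerate}
\item The system \eqref{S1}--\eqref{S4} has exactly one solution.
\item There is exactly one Nash equilibrium. Its trades vanish on $[b_0,a_0]$, solve \eqref{S1}--\eqref{S4} on $[a_0,\infty)$, and solve the mirror system on $(-\infty,b_0]$. Its schedules are strictly convex on their domains, so there are no ties.
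\item No dealer gains by deviating from this equilibrium to any function $\tilde P:\RR\to(-\infty,\infty]$ with $\tilde P(0)=0$, convex or not, against which every type has an optimal response.
\end{enumerate}
\end{theorem}

On intervals where dealer $k$ quotes, $v_k=u_k$ and \eqref{S2} becomes the first-order condition $u_k(1-n_k')=mp'$. For identical dealers, this is the ODE of HMS written in the type variable.

\subsection{Small Orders}\label{ss:small}

At the top of the book, the dealers cannot be told apart.

\begin{theorem}\label{t:small}
Suppose Assumptions \ref{a:type} and \ref{a:G} hold. There are $b<b_0$ and $a>a_0$ such that the equilibrium schedules satisfy
\[
P_k'(0-)=b\quad\text{and}\quad P_k'(0+)=a\qquad\text{for all }k.
\]
Moreover, $\theta:=(a-g(a))/m(a)$ lies in $(0,1)$, each $P_k$ is $C^2$ on some interval $(0,\epsilon)$, and
\[
P_k''(0+)=\frac{(K-1)\theta}{1-\theta},\qquad\lim_{y\downarrow a}\frac{n_k(y)}{N(y)}=\frac1K\qquad\text{for all }k.
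\]
\end{theorem}

The first share carries no inventory cost for anyone. Suppose a high-cost dealer preferred to place it behind the best ask. A dealer at the best ask would then do even better by moving her own first share to that price, because her own offers would no longer stand in front of it.

Inventory costs do affect the level of the common spread. It can be bracketed by markets with identical dealers, which are computable from the ODE of HMS.

\begin{proposition}\label{p:bracket}
Suppose Assumptions \ref{a:type} and \ref{a:G} hold. Let $a(j,\gamma)$ be the equilibrium ask for $j$ identical dealers with cost $\gamma\ge\gamma_1$. Then
\[
a(K,\gamma_1)\le a\le\min_{2\le j\le K}a(j,\gamma_j).
\]
\end{proposition}

\subsection{Large Orders}\label{ss:large}

The split of an order that minimizes total inventory costs equates the marginal costs $\gamma_kn_k$. In equilibrium, high-cost dealers trade less than low-cost dealers, but at a higher marginal cost. This parallels the aggressive bidding of weak bidders in \citet{MR00}. The distortion is bounded.

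\begin{theorem}\label{t:large}
Suppose Assumptions \ref{a:type} and \ref{a:G} hold. For $j<k$, the equilibrium trades satisfy
\[
n_j'\ge n_k'\qquad\text{and}\qquad0\le\gamma_kn_k-\gamma_jn_j\le m(a)\qquad\text{on }[a,\infty).
\]
If $\gamma_1>0$, then $n_k(y)/N(y)\to\gamma_k^{-1}\big/\sum_i\gamma_i^{-1}$ as $y\to\infty$.
\end{theorem}

Our last result shows that the inequality in \eqref{S4} can be strict deep in the book. It applies, for instance, to Example~\ref{x:gauss}(b) with $\beta\ge1/2$.

\begin{theorem}\label{t:gap}
Suppose Assumption \ref{a:type} holds, Assumption \ref{a:G} holds with $\gamma_1=0$, and $m(y)\to0$ as $y\to\infty$. Fix $0<\gamma_2\le\dots\le\gamma_K$.
\begin{enumerate}
\item If $\gamma_1=0$, there is $y^*<\infty$ such that $n_2,\dots,n_K$ are constant on $[y^*,\infty)$, and
\[
p(y)=g(y)+m(y),\qquad N(y)=y-g(y)-m(y),\qquad y\ge y^*.
\]
\item If $\gamma_1>0$ is sufficiently small, each of $P_2,\dots,P_K$ is finite on $[0,\infty)$ and has a kink at some positive quantity.
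\end{enumerate}
\end{theorem}

The formulas in (a) are the marginal price and the trade that a risk-neutral monopolist would choose (HMS, Lemma 3.4). So an arbitrarily small cost advantage removes all competition for the last shares of sufficiently large orders. In (b), a kink is an interval of prices at which the dealer offers nothing.

\appendix

\section{Proofs for Section \ref{s:client}}

\begin{proof}[Proof of Lemma \ref{l:client}]
The goal function is concave, upper semicontinuous and coercive. It therefore has a maximizer, and \eqref{e:foc} is its optimality condition. Take solutions for two types, possibly equal, and denote differences by $\Delta$. Monotonicity of the $\partial P_k$ gives $\Delta p\,\Delta N\ge0$, and $\Delta p+\Delta N=\Delta y$. Hence $p$ and $N$ are unique and nondecreasing. By the growth condition, $N$ is bounded wherever $p$ is, so $p(y)\to\pm\infty$.

The set $\{n:q\in\partial P_k(n)\}$ is a compact interval. For $q<q'$, every point of the interval for $q$ is at most every point of the interval for $q'$. Choosing the same relative position in all $K$ intervals at $q=p(y)$ thus gives nondecreasing $n_k$. The last claim follows because the nondecreasing functions $p,n_1,\dots,n_K$ sum to $\id$.
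\end{proof}

\section{Proofs for Section \ref{ss:main}}

Assumptions \ref{a:type} and \ref{a:G} are in force from now on.

\subsection{The Profit from a Single Share}

We have $\Fb(y)(e-g)(y)=\int_y^\infty g'\Fb$ and $\int_y^\infty\Fb=\int_y^\infty mf\le m(y)\Fb(y)$. Therefore
\begin{equation}\label{e:e}
0<e'=\frac{e-g}{m}\le\sup g'<1.
\end{equation}
Define
\[
\Gamma:=\Fb\,(m+g-e),\qquad H_k(y,W):=\gamma_k\Fb(y)+\frac{W+\Fb(y)(e-g)(y)}{m(y)}.
\]
In terms of $W_k:=\Fb\,(v_k+g-e)$, conditions \eqref{S2} and \eqref{S3} read
\begin{equation}\label{e:W}
W_k'=-H_k(\cdot,W_k)\,n_k'\qquad\text{and}\qquad0\le W_k\le\Gamma.
\end{equation}
The next lemma is the single-crossing property of the model.

\begin{lemma}\label{l:sc}
$\Gamma$ is positive and decreases to zero. If $a_0\le y_1<y_2$ and $W\le\Gamma(y_2)$, then $H_k(y_1,W)>H_k(y_2,W)$.
\end{lemma}

\begin{proof}
We have $0<\Gamma\le\Fb m$ by \eqref{e:e}, and $\Gamma'=\Fb(m'+g'-1)<0$. On $[y_1,y_2]$ it follows that $W+\Fb(e-g)\le\Fb m$. As $m'\le0$,
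\[
\partial_yH_k=-f(\gamma_k+g')-\frac{m'}{m^2}\big(W+\Fb(e-g)\big)\le-f(\gamma_k+g'+m')\le-fG'.
\]
Now use that $G$ is strictly increasing.
\end{proof}

Fix a profile of price schedules. Let $r_k(z)$ be the marginal price of type $z$ in the market without dealer $k$. By Lemma~\ref{l:client}, $r_k$ is nondecreasing and $1$-Lipschitz, and
\begin{equation}\label{e:r}
p(y)=r_k(y-n_k(y)).
\end{equation}
For $x\ge0$ and $z\in\RR$, set
\[
\eta_k(x,z):=\int_{z+x}^\infty\big(r_k(z)-\gamma_kx-g(y)\big)f(y)\dd y=\Fb(z+x)\big(r_k(z)-\gamma_kx-e(z+x)\big).
\]
This is the profit from selling the $x$-th share at the price $r_k(z)$ to all types above $z+x$. The product form shows that
\begin{equation}\label{e:eta}
\partial_x\eta_k=-H_k(z+x,\eta_k),\qquad\text{and}\qquad\eta_k(t,z)\ge\eta_k(x,z)\ \text{ if }t\le x\text{ and }\eta_k(x,z)\ge0.
\end{equation}

Let $\bar n_k:=\sup n_k$. Since $p(y)\to\infty$, this is the right endpoint of the domain of $P_k$. For $0<x<\bar n_k$, define
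\[
y_k(x):=\inf\{y:n_k(y)>x\},\qquad z_k(x):=y_k(x)-x.
\]
Both functions are finite, because $p(y)\to-\infty$ as $y\to-\infty$, and both are nondecreasing. The map $n_k$, restricted to $\{n_k>0\}$, sends the measure $n_k'(y)\dd y$ to Lebesgue measure on $(0,\bar n_k)$, and $y_k(n_k(y))=y$ wherever $n_k'(y)>0$. We refer to this as the substitution $x=n_k(y)$.

Write $\Pi_k=\Pi_k^++\Pi_k^-$ for the contributions of $\{n_k>0\}$ and $\{n_k<0\}$. By \eqref{e:foc} and \eqref{e:r}, $P_k'(x)=r_k(z_k(x))$ for a.e.\ $x\in(0,\bar n_k)$. Fubini's theorem gives
\begin{equation}\label{e:unit}
\Pi_k^+=\int_0^{\bar n_k}\int_{y_k(x)}^\infty\big(P_k'(x)-\gamma_kx-g(y)\big)f(y)\dd y\dd x=\int_0^{\bar n_k}\eta_k(x,z_k(x))\dd x.
\end{equation}

Call the profile \emph{uncrossed} if, for every $j$, the subgradients of $P_j$ exceed $\Vb$ at positive quantities and are below $\Vb$ at negative quantities.

\begin{lemma}\label{l:R}
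For an uncrossed profile, $\eta_k(x,z)\ge0$ implies $z\ge a_0$. The function
\[
R_k(x):=\sup_{z\in\RR}\eta_k(x,z),\qquad x\ge0,
\]
is nonnegative, nonincreasing and Lipschitz. If $R_k(x)>0$, the supremum is attained, and every maximizer $z$ satisfies $\eta_k(t,z)\le\Gamma(z+t)$ for all $t\ge x$.
\end{lemma}

\begin{proof}
If $\eta_k(x,z)\ge0$, then $r_k(z)\ge e(z)>\Vb$. At this price the client sells to nobody, so $z\ge r_k(z)\ge e(z)$. This means $z\ge a_0$.

By the exponential decay of $f$, we have $\eta_k(x,z)\to0$ as $z\to\infty$, and $\partial_x\eta_k$ is bounded on $[0,\infty)\times[a_0,\infty)$. Together with \eqref{e:eta}, this yields the properties of $R_k$ and the existence of a maximizer $z$. For $\epsilon>0$,
\[
\eta_k(x,z)\ge\eta_k(x,z-\epsilon)\ge\int_{z+x-\epsilon}^\infty\big(r_k(z)-\epsilon-\gamma_kx-g(y)\big)f(y)\dd y.
\]
Differentiating at $\epsilon=0$ gives $r_k(z)\le\gamma_kt+(g+m)(z+t)$ for $t=x$. By Assumption~\ref{a:G}, this persists for $t\ge x$, which is the last claim.
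\end{proof}

\subsection{Necessity of the System}

\begin{lemma}\label{l:nec}
In every Nash equilibrium, all trades vanish on $[b_0,a_0]$, and there are functions $v_k$ such that \eqref{S1}--\eqref{S4} hold.
\end{lemma}

\begin{proof}
Let $\Sigma_k^+$ be the supremum of $\int_0^{\bar x}\eta_k(x,z(x))\dd x$ over all $\bar x\in[0,\infty]$ and all nondecreasing $z:(0,\bar x)\to\RR$ with $\eta_k(x,z(x))\ge0$ a.e. Let $\Sigma_k^-$ be its mirror image.

\emph{Step 1: $\Pi_k\ge\Sigma_k^++\Sigma_k^-$.} By monotone convergence, it suffices to consider finite $\bar x$ and functions $z$ that are bounded above. Then $q:=r_k\circ z$ is bounded, nondecreasing and larger than $\Vb$. For $\epsilon\in(0,1)$, let dealer $k$ quote the marginal prices $q_\epsilon:=q-\epsilon(q-\Vb)$ on $(0,\bar x)$ and offer nothing beyond $\bar x$. Do the same on the bid side. Since $q_\epsilon>\Vb$, the two sides form a price schedule.

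Type $z(x)+x$ now buys at least $x$ shares from dealer $k$. Otherwise its marginal price would be at least $q(x)$ by \eqref{e:r}, but at most $q_\epsilon(x)<q(x)$ by \eqref{e:foc}. Moreover, $q(x)-\gamma_kx\ge e(z(x)+x)>g(y)$ for $y\le z(x)+x$, so sales to lower types at the price $q(x)$ would only add to the profit. The inner integral in \eqref{e:unit} for the deviation is thus at least $\eta_k(x,z(x))-\epsilon(q(x)-\Vb)$ for a.e.\ $x$. The deviation is not profitable, and $\epsilon\downarrow0$ proves the claim.

\emph{Step 2: no share makes a loss.} Let $A:=\{x\in(0,\bar n_k):\eta_k(x,z_k(x))\ge0\}$, and set $\xi(t):=\inf\{x:|A\cap(0,x)|>t\}$ for $0<t<|A|$. This map is nondecreasing, satisfies $\xi(t)\ge t$, and sends Lebesgue measure to Lebesgue measure on $A$. With $z=z_k\circ\xi$, formulas \eqref{e:eta} and \eqref{e:unit} give
\[
\Sigma_k^+\ge\int_A\eta_k(x,z_k(x))\dd x\ge\Pi_k^+.
\]
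Likewise $\Sigma_k^-\ge\Pi_k^-$. By Step 1, all these inequalities are equalities. So $\Pi_k^+=\Sigma_k^+$, and $A$ has full measure in $(0,\bar n_k)$. In particular $P_k'>\Vb$ a.e.\ on $(0,\bar n_k)$. With the mirror statement, the profile is uncrossed. Lemma~\ref{l:R} now gives $z_k\ge a_0$, so $n_k\le0$ on $(-\infty,a_0]$. In the same way $n_k\ge0$ on $[b_0,\infty)$. Hence $n_k=0$ on $[b_0,a_0]$, and \eqref{S1} holds.

\emph{Step 3: almost every share is priced optimally.} Let $x<x'$ with $R_k(x')>0$, and let $z,z'$ be maximizers for $x,x'$. Suppose $z>z'$, and put $\delta(t):=\eta_k(t,z)-\eta_k(t,z')$. Then $\delta(x)\ge0$. For $t\ge x$, Lemmas \ref{l:sc} and \ref{l:R} yield
\[
\delta'(t)=H_k(z'+t,\eta_k(t,z'))-H_k(z+t,\eta_k(t,z))>-\frac{\delta(t)}{m(z'+t)}.
\]
Thus $\delta(x')>0$, contradicting the choice of $z'$. So any selection of maximizers is nondecreasing on the interval $\{R_k>0\}$, and $\Pi_k^+=\Sigma_k^+=\int_0^\infty R_k$. By \eqref{e:unit}, $R_k=0$ on $[\bar n_k,\infty)$, and $z_k(x)$ is a maximizer for a.e.\ $x<\bar n_k$. At such points $\eta_k(\cdot,z_k(x))$ touches $R_k$ from below. By \eqref{e:eta} and Lemma~\ref{l:R}, therefore,
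\begin{equation}\label{e:env}
R_k'(x)=-H_k(y_k(x),R_k(x))\quad\text{and}\quad R_k(x)\le\Gamma(y_k(x))\qquad\text{for a.e.\ }x\in(0,\bar n_k).
\end{equation}

\emph{Step 4: the system.} On $[a_0,\infty)$, set $W_k:=R_k\circ n_k$ and $v_k:=e-g+W_k/\Fb$. The substitution $x=n_k(y)$ in \eqref{e:env} gives the differential equation in \eqref{e:W}. If $n_k(y)<\bar n_k$, let $x\downarrow n_k(y)$ in the inequality of \eqref{e:env} and use $y_k(x)\ge y$ to obtain $W_k(y)\le\Gamma(y)$. If $n_k(y)=\bar n_k$, then $W_k(y)=0$. So \eqref{e:W} holds. Finally, by \eqref{e:r},
\begin{equation}\label{e:slack}
W_k(y)-\eta_k\big(n_k(y),y-n_k(y)\big)=\Fb(y)\big(v_k(y)-u_k(y)\big).
\end{equation}
The left-hand side is nonnegative, and it vanishes $n_k'(y)\dd y$-a.e.\ by Step 3. This is \eqref{S4}.
\end{proof}

\subsection{Wellposedness of the System}

Write $\ell_k:=v_k-u_k$ and $w_k:=v_k/m$. Then \eqref{S2} is equivalent to
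\begin{equation}\label{e:l}
\ell_k'=w_k(1-n_k')-p'.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
\emph{Existence.} Fix $T>a_0$. Let $\mathcal S$ be the set of all $s\in L^2([a_0,T];\RR^K)$ with $s_k\ge0$ and $\sum_ks_k\le1$. It is convex, and it is compact and metrizable in the weak topology. For $s\in\mathcal S$, set $n_k(y):=\int_{a_0}^ys_k$, and let $v_k$ solve the linear equation \eqref{S2} with $v_k(T)=(e-g)(T)$. Then $W_k(T)=0$. Since $H_k(\cdot,0)>0$, the differential equation in \eqref{e:W} gives $W_k\ge0$. That is, $v_k\ge e-g>0$.

The functions $n_k,v_k$ are bounded and Lipschitz uniformly in $s$, and \eqref{S2} is affine in $s$. Hence $s\mapsto\ell^s=(\ell_1,\dots,\ell_K)$ is continuous from the weak to the uniform topology. The correspondence
\[
s\mapsto\operatorname*{arg\,min}_{\sigma\in\mathcal S}\int_{a_0}^T\sigma\cdot\ell^s
\]
therefore has a closed graph and nonempty convex values. Every such correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \citep{G52}. At a fixed point, almost everywhere,
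\[
s_k=0\ \text{ on }\{\ell_k>0\},\qquad p'=0\ \text{ on }\{\min_k\ell_k<0\}.
\]
On the second set, all $\ell_k'\ge0$ by \eqref{e:l}. Also $\ell_k(a_0)\ge0$, because $u_k(a_0)=(e-g)(a_0)$. So $\min_k\ell_k$ never becomes negative, and \eqref{S4} holds on $[a_0,T]$.

Next we show $v_k\le m$. Otherwise, let $(y_1,y_2)$ be a component of $\{y\in(a_0,T):v_k(y)>m(y)\}$. Since $v_k(T)<m(T)$, we have $v_k(y_2)=m(y_2)$. On the component, \eqref{e:l} and $p'\le1-s_k$ give
\begin{equation}\label{e:comp}
\ell_k'\ge(w_k-1)(1-s_k)\ge0.
\end{equation}
If $\ell_k(y_2)>0$, then just left of $y_2$ we have $s_k=0$ and $(v_k-m)'=w_k-g'-m'>0$, which is impossible. So $\ell_k=0$ on $[y_1,y_2]$, and \eqref{e:comp} forces $s_k=1$ there. Then $(v_k-m)'=-(\gamma_k+g'+m')\le0$, so $v_k(y_1)>m(y_1)$ and hence $y_1=a_0$. But $\ell_k(a_0)=0$ means $v_k(a_0)=(e-g)(a_0)<m(a_0)$, a contradiction.

We have solved the system on $[a_0,T]$. By \eqref{S1}--\eqref{S3}, the solutions are locally bounded and Lipschitz uniformly in $T$. Along a sequence $T\to\infty$, the functions $n_k,v_k$ thus converge locally uniformly, and the derivatives $n_k'$ converge weakly in $L^2$ on bounded intervals. The inequalities, the integrated form of \eqref{S2} and the identities $\int_{a_0}^y\ell_kn_k'=0$ all pass to the limit.

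\emph{Uniqueness.} Take two solutions $(n_k,v_k)$ and $(\tilde n_k,\tilde v_k)$. Set $d_k:=n_k-\tilde n_k$, $D:=\sum_kd_k$, and
\[
A_k:=\sqrt{v_k+\gamma_km},\qquad B_k:=\sqrt{\tilde v_k+\gamma_km},\qquad\Phi_k:=2m\,(A_k-B_k)^2.
\]
We study the function
\[
L:=\sum_k\Phi_k-\frac12D^2-\frac12\sum_k\gamma_kd_k^2.
\]
With $\tau_k:=\gamma_k(1-m')+g'>0$, equation \eqref{S2} becomes
\[
A_k'=\frac{A_k(1-n_k')}{2m}-\frac{\tau_k}{2A_k},\qquad B_k'=\frac{B_k(1-\tilde n_k')}{2m}-\frac{\tau_k}{2B_k}.
\]
Put $\bar s_k:=(n_k'+\tilde n_k')/2\le1$. Then
\[
A_k(1-n_k')-B_k(1-\tilde n_k')=(A_k-B_k)(1-\bar s_k)-\tfrac12(A_k+B_k)d_k'.
\]
Since $A_k^2-B_k^2=v_k-\tilde v_k$, we obtain
\begin{equation}\label{e:Phi}
\Phi_k'=\frac{\Phi_k}{m}\Big[1-\bar s_k+m'+\frac{m\tau_k}{A_kB_k}\Big]-(v_k-\tilde v_k)\,d_k'.
\end{equation}
By \eqref{S3}, $A_kB_k\le(1+\gamma_k)m$. The bracket is therefore at least
\[
m'+\frac{\tau_k}{1+\gamma_k}=\frac{\gamma_k+g'+m'}{1+\gamma_k}\ge\frac{G'}{1+\gamma_K}.
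\]
By \eqref{S4}, $(\ell_k-\tilde\ell_k)d_k'=-\ell_k\tilde n_k'-\tilde\ell_kn_k'\le0$. Hence
\[
-(v_k-\tilde v_k)d_k'\ge-(u_k-\tilde u_k)d_k'=(D+\gamma_kd_k)d_k'.
\]
Summing \eqref{e:Phi} over $k$, and setting $c:=1/((1+\gamma_K)m(a_0))$, we arrive at
\begin{equation}\label{e:L}
L'\ge c\,G'\sum_k\Phi_k\ge c\,G'L.
\end{equation}
So $\exp(-cG)L$ is nondecreasing, and it is nonnegative at $a_0$. On the other hand, $\Phi_k\le2m|v_k-\tilde v_k|\le2m(a_0)^2$, so $L$ is bounded above. As $G\to\infty$, it follows that $L\equiv0$. By \eqref{e:L}, all $\Phi_k$ then vanish on the dense open set $\{G'>0\}$, so $v_k=\tilde v_k$. Now \eqref{S2} gives $n_k'=\tilde n_k'$.
\end{proof}

\subsection{Structure of the Solution}

For the solution of \eqref{S1}--\eqref{S4}, set $a:=\sup\{y\ge a_0:N(y)=0\}$, and let $b$ be its mirror image. Since $\ell_k'=0$ a.e.\ on $\{\ell_k=0\}$, equation \eqref{e:l} gives
\begin{equation}\label{e:active}
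p'=w_k(1-n_k')\qquad\text{a.e.\ on }\{\ell_k=0\}.
\end{equation}

\begin{lemma}\label{l:struct}
\begin{enumerate}
\item If $u_i(y)\ge u_j(y)$, then $\ell_i(y)\le\ell_j(y)$.
\item We have $u_1\ge\dots\ge u_K$, $\ \ell_1\le\dots\le\ell_K$ and $n_1'\ge\dots\ge n_K'$.
\item $N$ and $p$ tend to infinity. On $[a,\infty)$ we have $\ell_1=0$ and $p>g$.
\item On $J:=\{y>a:\ell_2(y)>0\}$ we have $v_1=m$. The function $p$ is strictly increasing on $[a_0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $\Lambda_k:=\Fb\ell_k$ vanish at infinity, because $\ell_k$ grows at most linearly. By \eqref{e:l} and \eqref{S4}, $\Lambda_k'=f(u_k-v_kn_k')-\Fb p'$. Suppose that $u_i\ge u_j$ and $\Lambda_i>\Lambda_j$ at some point. As long as $\Lambda_i>\Lambda_j$ persists, we have $n_i'=0$. So $u_i-u_j=\gamma_jn_j-\gamma_in_i$ stays nonnegative, and
\[
(\Lambda_i-\Lambda_j)'=f\,(u_i-u_j+v_jn_j')\ge0.
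\]
Thus $\Lambda_i-\Lambda_j$ is positive and nondecreasing from that point on, a contradiction.

(b) On $\{u_i\ge u_j,\ n_j'>0\}$, part (a) gives $\ell_i=\ell_j=0$ a.e., and hence $w_i\ge w_j>0$. By \eqref{e:active}, we conclude that $n_i'\ge n_j'$ a.e.\ on $\{u_i\ge u_j\}$. For $j<k$, this implies $(u_k-u_j)'=\gamma_jn_j'-\gamma_kn_k'\le0$ on $\{u_k>u_j\}$. Since $u_k(a_0)=u_j(a_0)$, this set is empty. The other two orderings follow.

(c) From $u_1\le m$ we get $(1+\gamma_1)N\ge\id-g-m\to\infty$. In particular $a<\infty$. As $n_1\ge N/K>0$ on $(a,\infty)$, \eqref{S4} gives $\ell_1(a)=0$. On $\{\ell_1>0\}$ all $n_k'$ vanish by (b), so $\ell_1'=w_1-1\le0$ there. Hence $\ell_1=0$ on $[a,\infty)$, and on this interval
\[
p=g+\gamma_1n_1+v_1>g+\gamma_1N/K\ge g.
\]
With $N=\id-p$, this yields $(1+\gamma_1/K)p>g+\gamma_1\id/K$. The right-hand side tends to infinity; for $\gamma_1=0$ this follows from $G\to\infty$.

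(d) On $J$ we have $p'=1-n_1'$ by (b), so $(1-w_1)p'=0$ by \eqref{e:active}. Suppose that $\ell_2>0$ and $m-v_1>0$ at some point beyond $a$. As long as both inequalities persist, $p'=0$ and $n_1'=1$. Then $\ell_2'=w_2>0$ and $(m-v_1)'=G'\ge0$. So they persist forever and $m-v_1\to\infty$, contradicting \eqref{S3}. Thus $v_1=m$ on the open set $J$, and \eqref{S2} gives $p'=G'/(1+\gamma_1)$ there. On $(a,\infty)\setminus J$ we have $p'=w_2(1-n_2')\ge w_2/2>0$, and on $(a_0,a)$ we have $p'=1$. So $p$ is not constant on any interval.
\end{proof}

\subsection{Verification}

\begin{proof}[Proof of Theorem \ref{t:main}(b) and (c)]
By Lemma~\ref{l:nec}, part (a) and their mirror images, all equilibria have the same trades. The trades determine the endpoints of the domain of $P_k$ and, by \eqref{e:foc}, its derivative a.e.\ in between. So there is at most one equilibrium.

\emph{Step 1: the candidate.} Define $n_k$ on $\RR$ by the solution of the system, by its mirror image, and by zero on $[b_0,a_0]$. By Lemma~\ref{l:struct}, $p=\id-N$ is an increasing homeomorphism of $\RR$. The function $Q_k:=n_k\circ p^{-1}$ is continuous and nondecreasing, and it vanishes on $[b,a]$. Let $P_k$ be the convex conjugate of $q\mapsto\int_{\Vb}^qQ_k$. This is a price schedule, strictly convex on its domain, and $q\in\partial P_k(n)$ if and only if $n=Q_k(q)$. By \eqref{e:foc}, the $n_k(y)$ are the client's unique response. The profile is uncrossed.

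The function $r_k$ is the inverse of $q\mapsto q+\sum_{j\ne k}Q_j(q)$, so it is strictly increasing. By \eqref{e:r}, $\id-n_k$ is an increasing homeomorphism. Moreover,
\begin{equation}\label{e:rb}
r_k(z)\le z\ \text{ for }z\ge b,\qquad r_k(z)\le g(z)\ \text{ for }z\le b.
\end{equation}
The first bound holds because $Q_j\ge0$ on $[b,\infty)$. For the second, write $z=y-n_k(y)$ with $y\le z\le b$. Then $r_k(z)=p(y)<g(y)\le g(z)$ by the mirror image of Lemma~\ref{l:struct}(c).

\emph{Step 2: $\Pi_k^+=\int_0^\infty R_k$.} Define $\hat R$ by $\hat R(n_k(y)):=W_k(y)$ for $y\ge a_0$, and $\hat R:=0$ on $[\bar n_k,\infty)$. By \eqref{e:W}, $W_k(\infty)=0$ and the substitution $t=n_k(y)$, this function is well defined and absolutely continuous, with
\[
\hat R'(t)=-H_k(y_k(t),\hat R(t)),\qquad0\le\hat R(t)\le\Gamma(y_k(t)),\qquad0<t<\bar n_k.
\]
By \eqref{S4} and \eqref{e:slack}, $\hat R(t)=\eta_k(t,z_k(t))$ a.e.\ on $(0,\bar n_k)$. So $\Pi_k^+=\int_0^\infty\hat R$ and $\hat R\le R_k$. It remains to show $R_k\le\hat R$.

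Suppose $R_k(x)>\hat R(x)$, and let $z\ge a_0$ be a maximizer as in Lemma~\ref{l:R}. Choose $y_0\ge a_0$ with $y_0-n_k(y_0)=z$, and put $x_0:=n_k(y_0)$. The function $\delta(t):=\eta_k(t,z)-\hat R(t)$ satisfies $\delta(x)>0$, and $\delta(x_0)\le0$ by \eqref{e:slack}. On $(0,\bar n_k)$,
\[
\delta'(t)=H_k(y_k(t),\hat R(t))-H_k(z+t,\eta_k(t,z)).
\]

\emph{Case 1: $x<x_0$.} For $t\in(x,x_0)$ we have $a_0\le y_k(t)\le z+t$, and $\eta_k(t,z)\le\Gamma(z+t)$ by Lemma~\ref{l:R}. Lemma~\ref{l:sc} with $W=\eta_k(t,z)$ gives $\delta'(t)\ge-\delta(t)/m(y_k(t))$. Hence $\delta(x_0)>0$, a contradiction.

\emph{Case 2: $x>x_0$.} For $t\in(x_0,\bar n_k)$ we have $a_0\le z+t\le y_k(t)$. Lemma~\ref{l:sc} with $W=\hat R(t)$ gives $\delta'(t)\le-\delta(t)/m(z+t)$. So $\delta\le0$ from $x_0$ up to $\bar n_k$. If $\bar n_k<\infty$, this gives $\eta_k(\bar n_k,z)\le0$, and $\delta\le0$ beyond $\bar n_k$ by \eqref{e:eta}. This contradicts $\delta(x)>0$.

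\emph{Step 3: arbitrary deviations.} Let dealer $k$ quote $\tilde P$ as in (c), and let $\tilde n(y)$ be her trade in any optimal response of type $y$. The client's value in the market without dealer $k$ has derivative $z-r_k(z)$ in the type $z$. After optimizing over the other trades, type $y$ therefore maximizes
\[
n\mapsto\int_0^nr_k(y-x)\dd x-\tilde P(n).
\]
Since $r_k$ is strictly increasing, $\tilde n$ is nondecreasing. Set $\tilde y(x):=\inf\{y:\tilde n(y)>x\}$.

Fix $y$ with $\tilde n(y)>0$, and take $t_0<\dots<t_I=y$ with $I\ge0$ and $\tilde n(t_0)>0$. Put $x_i:=\tilde n(t_i)$ and $x_{-1}:=0$. Type $t_i$ weakly prefers $x_i$ to $x_{i-1}$, so
\[
\tilde P(\tilde n(y))\le\sum_{i=0}^I\int_{x_{i-1}}^{x_i}r_k(t_i-x)\dd x.
\]
As the mesh tends to zero, the sum converges to $\int_0^{\tilde n(y)}r_k(\max\{\tilde y(x),t_0\}-x)\dd x$. Now let $t_0$ decrease to $\inf\{t:\tilde n(t)>0\}$. Monotone convergence gives
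\[
\tilde P(\tilde n(y))\le\int_0^{\tilde n(y)}r_k(\tilde y(x)-x)\dd x.
\]
In particular $\tilde y(x)>-\infty$ for $x>0$. The dealer's profit from type $y$ is thus at most
\[
\int_0^{\tilde n(y)}\big(r_k(\tilde y(x)-x)-\gamma_kx-g(y)\big)\dd x.
\]
By $\tilde y(x)\le y$ and \eqref{e:rb}, the integrand is bounded above by $|y-g(y)|\mathbf 1_{\{0<x<y-b\}}$, which is integrable for $f(y)\dd x\dd y$. So Fubini's theorem applies, and the expected profit on $\{\tilde n>0\}$ is at most
\[
\int_0^{\sup\tilde n}\eta_k(x,\tilde y(x)-x)\dd x\le\int_0^\infty R_k=\Pi_k^+.
\]
If $\{\tilde n>0\}$ is empty, the bound $\Pi_k^+\ge0$ holds trivially. Adding the mirror estimate proves (c). In particular, the candidate is a Nash equilibrium.
\end{proof}

\section{Proofs for Sections \ref{ss:small} and \ref{ss:large}}

\begin{proof}[Proof of Theorem \ref{t:small}]
We treat the ask side.

\emph{Step 1: the common ask.} All $u_k(a)$ equal $a-g(a)$. By Lemma~\ref{l:struct}(a) and (c), all $\ell_k(a)$ vanish. So $w_k(a)=\theta\in(0,1]$, and all $W_k(a)$ are equal. Since $n_1\not\equiv0$, \eqref{e:W} shows that their common value $\Fb(a)(a-e(a))$ is positive. Hence $a>a_0$ and, again by \eqref{e:W}, no $n_k$ vanishes identically on $[a,\infty)$. By Step 2 of the verification, the common value is $R_1(0)$.

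Suppose $a_k:=\sup\{y:n_k(y)=0\}$ exceeds $a$. Then $W_k$ is constant on $[a,a_k]$ and $\ell_k(a_k)=0$, so
\[
\Fb(a_k)\big(p(a_k)-e(a_k)\big)=W_k(a_k)=R_1(0)>0.
\]
The point $z:=a_k-n_1(a_k)$ is smaller than $a_k$, and $r_1(z)=p(a_k)$ by \eqref{e:r}. Thus $\eta_1(0,z)=\Fb(z)(p(a_k)-e(z))>R_1(0)$, which is impossible. So all $n_k$ are positive on $(a,\infty)$, and $P_k'(0+)=p(a)=a$.

\emph{Step 2: $\theta<1$.} Suppose $\theta=1$. On $U:=\{y>a:v_1(y)<m(y)\}$ we have $\ell_1=\ell_2=0$ by Lemma~\ref{l:struct}. There, \eqref{e:active} gives
\[
N'\le\sum_{k\ne1}n_k'+\sum_{k\ne2}n_k'=p'\Big(\frac1{w_1}+\frac1{w_2}-2\Big).
\]
The right-hand side tends to zero as $y\downarrow a$. Since $m'+g'<1$, it follows that $(m-v_1)'=m'+g'-p'+\gamma_1n_1'<0$ on $U$ near $a$. But $m-v_1$ vanishes at $a$, so $v_1=m$ on a right neighborhood of $a$. There, \eqref{e:active} gives $p'=1-n_1'$, and hence $n_2'=0$. This contradicts Step 1.

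\emph{Step 3: equal depth.} For $y>a$ close to $a$ we have $w_1(y)<1$. By Lemma~\ref{l:struct}, the set $\mathcal A:=\{k:\ell_k(y)=0\}$ then has $i\ge2$ elements. Summing $1-n_k'=p'/w_k$ over $\mathcal A$ gives
\begin{equation}\label{e:p}
p'=\frac{i-1}{\sum_{k\in\mathcal A}1/w_k-1}=\theta\,\frac{i-1}{i-\theta}+o(1),\qquad y\downarrow a.
\end{equation}
Since $\theta<1$, we get $\ell_k'=w_k-p'>0$ for $k\notin\mathcal A$ and $y$ close to $a$. So every $\ell_k$ is nondecreasing on some interval $[a,a+\epsilon]$. By Step 1 and \eqref{S4}, it has a zero in $(a,a+\epsilon]$. Hence all $\ell_k$ vanish on a right neighborhood of $a$. By \eqref{e:p} and \eqref{e:active}, $p$ and $n_k$ are $C^1$ there, with
\[
p'(a+)=\frac{(K-1)\theta}{K-\theta},\qquad n_k'(a+)=\frac{1-\theta}{K-\theta}>0.
\]
The remaining claims follow from $P_k'(n_k(y))=p(y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:bracket}]
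For $j\ge2$ and $w\in[0,1]$, set
\[
\Psi_{j,\gamma}(w):=(w+\gamma)\frac{j-1}{j-w}-\gamma,\qquad\text{so that}\qquad\Psi_{j,\gamma}'(w)=\frac{(j-1)(j+\gamma)}{(j-w)^2}\ge\frac12.
\]
With $j$ identical dealers, all trades coincide by uniqueness. By \eqref{e:active} and \eqref{S2}, their common reservation margin $\bar v$ solves $\bar v'=\Psi_{j,\gamma}(\bar v/m)-g'$ beyond $a(j,\gamma)$. It equals $\id-g$ at $a(j,\gamma)$ and is smaller than $\id-g$ afterwards.

In the given market, Lemma~\ref{l:struct}(b) yields $1-Kn_1'\le p'\le1-jn_j'$. Together with \eqref{e:active}, this gives
\[
1-n_1'\le\frac{K-1}{K-w_1},\qquad1-n_j'\ge\frac{j-1}{j-w_j}\qquad\text{on }[a,\infty).
\]
(The second bound is trivial where $n_j'=0$.) Hence $v_1'\le\Psi_{K,\gamma_1}(w_1)-g'$ and $v_j'\ge\Psi_{j,\gamma_j}(w_j)-g'$ on $[a,\infty)$.

If $a>a(j,\gamma_j)$, take $\bar v$ for $(j,\gamma_j)$. Then $\delta:=v_j-\bar v$ is positive at $a$. If $a<a(K,\gamma_1)$, take $\bar v$ for $(K,\gamma_1)$. Then $\delta:=\bar v-v_1$ is positive at $a(K,\gamma_1)$. In both cases $\delta'\ge\delta/(2m)$ from that point on, so $\delta\to\infty$. This contradicts \eqref{S3}.
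\end{proof}

\begin{proof}[Proof of Theorem \ref{t:large}]
Lemma~\ref{l:struct}(b) gives $n_j'\ge n_k'$ and $\gamma_kn_k-\gamma_jn_j=u_j-u_k\ge0$. For $y\ge a$, let $t$ be the last zero of $\ell_k$ in $[a,y]$. Then $n_k(y)=n_k(t)$ and $u_k(t)=v_k(t)>0$, so
\[
\gamma_kn_k(y)-\gamma_jn_j(y)\le u_j(t)-u_k(t)\le m(t)\le m(a).
\]
The limit of the market shares follows because $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gap}]
(a) For $k\ge2$ we have $u_k=u_1-\gamma_kn_k\le m-\gamma_kn_k$. Here $m\to0$, while $n_k$ is positive and nondecreasing on $(a,\infty)$. So there is $y^*>a$ such that $u_k<0<v_k$ on $[y^*,\infty)$ for all $k\ge2$. On this interval, $n_k'=0$ by \eqref{S4}, and $p-g=u_1=v_1=m$ by Lemma~\ref{l:struct}(c) and (d).

(b) Let $\gamma_1\downarrow0$. By the compactness argument at the end of the existence proof, every sequence of solutions has a subsequence that converges locally uniformly to a solution for $\gamma_1=0$. By uniqueness, this limit is the solution in (a). Hence $u_k(y^*)<0$ and $n_k(y^*)>0$ for all $k\ge2$ and all small $\gamma_1>0$. By \eqref{S4}, $n_k$ is then constant near $y^*$, while $p$ is strictly increasing. So $\partial P_k(n_k(y^*))$ contains a nondegenerate interval. Finally, $n_k\to\infty$ by Theorem~\ref{t:large}, so $P_k$ is finite on $[0,\infty)$.
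\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Anderson et~al.(2013)Anderson, Holmberg, and Philpott]{AHP13}
E.~J. Anderson, P.~Holmberg, and A.~B. Philpott. Mixed strategies in discriminatory divisible-good auctions. \emph{RAND Journal of Economics}, 44(1):1--32, 2013.

\bibitem[Athey(2001)]{A01}
S.~Athey. Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. \emph{Econometrica}, 69(4):861--889, 2001.

\bibitem[Attar et~al.(2019)Attar, Mariotti, and Salani{\'e}]{AMS19}
A.~Attar, T.~Mariotti, and F.~Salani{\'e}. On competitive nonlinear pricing. \emph{Theoretical Economics}, 14(1):297--343, 2019.

\bibitem[Back and Baruch(2013)]{BB13}
K.~Back and S.~Baruch. Strategic liquidity provision in limit order markets. \emph{Econometrica}, 81(1):363--392, 2013.

\bibitem[Biais(1993)]{B93}
B.~Biais. Price formation and equilibrium liquidity in fragmented and centralized markets. \emph{Journal of Finance}, 48(1):157--185, 1993.

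\bibitem[Biais et~al.(2000)Biais, Martimort, and Rochet]{BMR00}
B.~Biais, D.~Martimort, and J.-C. Rochet. Competing mechanisms in a common value environment. \emph{Econometrica}, 68(4):799--837, 2000.

\bibitem[Biais et~al.(2013)Biais, Martimort, and Rochet]{BMR13}
B.~Biais, D.~Martimort, and J.-C. Rochet. Corrigendum to ``Competing mechanisms in a common value environment''. \emph{Econometrica}, 81(1):393--406, 2013.

\bibitem[Boyce and Neuman(2026)]{BN26}
R.~Boyce and E.~Neuman. Competition in dealer markets with internalisation and externalisation. arXiv:2606.06413, 2026.

\bibitem[Glicksberg(1952)]{G52}
I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3(1):170--174, 1952.

\bibitem[Glosten(1994)]{G94}
L.~R. Glosten. Is the electronic open limit order book inevitable? \emph{Journal of Finance}, 49(4):1127--1161, 1994.

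\bibitem[Herdegen et~al.(2021)Herdegen, Muhle-Karbe, and Stebegg]{HMS}
M.~Herdegen, J.~Muhle-Karbe, and F.~Stebegg. Liquidity provision with adverse selection and inventory costs. arXiv:2107.12094, 2021.

\bibitem[Ho and Stoll(1983)]{HS83}
T.~Ho and H.~R. Stoll. The dynamics of dealer markets under competition. \emph{Journal of Finance}, 38(4):1053--1074, 1983.

\bibitem[Holmberg(2009)]{H09}
P.~Holmberg. Supply function equilibria of pay-as-bid auctions. \emph{Journal of Regulatory Economics}, 36(2):154--177, 2009.

\bibitem[Lebrun(1999)]{L99}
B.~Lebrun. First price auctions in the asymmetric $N$ bidder case. \emph{International Economic Review}, 40(1):125--142, 1999.

\bibitem[Manzano and Vives(2021)]{MV21}
C.~Manzano and X.~Vives. Market power and welfare in asymmetric divisible good auctions. \emph{Theoretical Economics}, 16:1095--1137, 2021.

\bibitem[Maskin and Riley(2000)]{MR00}
E.~Maskin and J.~Riley. Asymmetric auctions. \emph{Review of Economic Studies}, 67(3):413--438, 2000.

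\bibitem[Pycia and Woodward(2023)]{PW23}
M.~Pycia and K.~Woodward. A case for pay-as-bid auctions. Working paper, August 2023.

\bibitem[Rosen(1965)]{R65}
J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica}, 33(3):520--534, 1965.

\bibitem[Vanelli et~al.(2025)Vanelli, Como, and Fagnani]{VCF25}
M.~Vanelli, G.~Como, and F.~Fagnani. How competitive are pay-as-bid auction games? arXiv:2504.13920, 2025.

\bibitem[Wilson(1993)]{W93}
R.~Wilson. \emph{Nonlinear Pricing}. Oxford University Press, New York, 1993.

\end{thebibliography}
\end{document}
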